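# Universal communication over modulo-additive channels with an individual noise sequence on the feedback link

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much of the universally attainable rate survives when the feedback link is as unpredictable as the forward link? Lomnitz and Feder showed that with noiseless feedback, the rate $(1-\rho(\mathbf z))\log|\mathcal X|$ is attainable over the modulo-additive channel for every noise sequence $\mathbf z$, where $\rho$ is the finite state compressibility. Here the feedback passes through a second modulo-additive channel with its own individual noise sequence $\mathbf w$. Both sequences are fixed in advance, common randomness is available, and the receiver must decode a prefix of the message at every large transmission length. A single system is shown to attain $(1-\rho(\mathbf z)-\rho(\mathbf w)/e)\log|\mathcal X|$ for all $\mathbf z,\mathbf w$. The constant $1/e$ is optimal, even for a system designed for a known bound $\rho(\mathbf w)\le\beta$. When such a bound is known and the target is the iterated finite block capacity of the forward link, the minimax loss is $(e^{-\beta}-1+\beta)\log|\mathcal X|$.

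## I. Introduction

Consider the channel $\mathbf y=\mathbf x+\mathbf z$ over a finite alphabet $\mathcal X$, where nothing is known about the sequence $\mathbf z$. Lomnitz and Feder [1] defined its iterated finite block (IFB) capacity as the best rate of a block code that is designed for $\mathbf z$ and used repeatedly. They bounded it by $(1-\rho(\mathbf z))\log|\mathcal X|$, where $\rho$ is the compressibility of Ziv and Lempel [2], and attained this bound without knowledge of $\mathbf z$. Their system makes no assumption on the forward noise, but it needs a perfect return link.

Perfect feedback is also assumed in the earlier scheme of Shayevitz and Feder [3] and in the finite state extension by Misra and Weissman [4]. The known relaxations concern its rate and delay. Eswaran et al. [5] use feedback of vanishing rate, and any positive rate suffices in [6], [7]. It is noted in [6] that feedback errors are tolerable if coding with finite delay removes them. To my knowledge, none of the existing results covers a return link that is itself described only by an individual noise sequence.

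This paper determines how far the results of [1] extend to that case. Its contributions are the following.

- For every $0<\beta\le1$, return links of compressibility at most $\beta$ can force any system to fall short of the rate of [1] by any amount less than $(\beta/e)\log|\mathcal X|$.
- One system, which is given no bound on $\rho(\mathbf w)$, loses at most $(\rho(\mathbf w)/e)\log|\mathcal X|$. It loses nothing if the return link has positive IFB capacity.
- For known $\beta$, an integral inequality characterizes which continuous nondecreasing functions of the forward IFB capacity can be approached.

The converses rest on the entropy inequality behind priority encoding transmission [8] and multilevel diversity coding [9]. With no feedback at all, the constant $1/e$ is a short calculation from that inequality. The new work is in matching the bound when feedback comes and goes at unknown times, and when its quality is unknown.

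Sections II and III give the motivation and an overview, and Section IV the definitions. Sections V and VI treat the two target rates. Section VII discusses limitations, and the lemmas are proven in the Appendix.

## II. Motivation

A return link with $\rho(\mathbf w)<1$ can carry a positive rate, while rate adaptation needs only a vanishing one. It is therefore tempting to expect no loss. The flaw is that compressibility does not say *when* the link works. A sequence with $\rho(\mathbf w)=\beta$ may be incompressible throughout the last $\beta n$ symbols, for infinitely many lengths $n$. Such a stretch will be called a *blackout*.

As an informal example, take a binary forward link that is clean until the blackout. During the blackout it either stays clean, or is jammed at odd times, or is jammed at even times. The transmitter cannot tell which case holds. To lose at most $\Delta$, it must make the next $(\beta/2-\Delta)n$ bits recoverable from each half separately, so these bits are in effect sent twice. The clean case then loses $\beta/2-\Delta$, which forces $\Delta\ge\beta/4$. Finer jamming patterns raise this to $\beta/e$.

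## III. Overview of the main results

This section is informal. Rates are measured in units of $\log|\mathcal X|$.

For the converse, a blackout is combined with a periodic jamming pattern that is chosen afresh in each of a sequence of rapidly growing epochs. In each epoch some pattern defeats the system. The worst pattern that recurs bounds the target rate from below, and the system fails on that pattern infinitely often.

For the direct parts, the message is laid out on an axis, and each position $u$ accumulates redundancy until it can be decoded. In a single blackout of length $\beta$, the right share of time for position $u$ is proportional to $1/(u+\beta/e)$. This leaves the receiver with a decreasing profile of partial knowledge beyond its decoded prefix. When feedback is available, the transmitter moves the whole profile forward, which costs no more than sending new bits. All blackouts then act as one.

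It remains to dispense with knowledge of $\beta$. An upper limit cannot be estimated consistently from the past. However, the worst values of the two links over all look-back windows form a totally ordered list, and one entry of the list is eventually almost correct. A profile that narrows as it advances serves every entry at once.

For the IFB target, the forward link is at least as good as its IFB capacity almost all the time. The message is therefore split into interleaved threads. Each thread is sent first with feedback and then without it.

## IV. Channel model and definitions

### A. Notation

Logarithms are base 2, $h_b$ is the binary entropy, and $\mathbf z^n=(z_1,\dots,z_n)$. Let $\mathbf v$ be a string of $k$-blocks over an alphabet of size $q$, and let $\hat H_k(\mathbf v)$ be the entropy of the empirical distribution of its blocks. Its *porosity* is
$$\pi_k(\mathbf v)=1-\frac{\hat H_k(\mathbf v)}{k\log q}.$$
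The empty string has porosity $0$. Subadditivity and concavity of entropy give $\pi_k\ge\pi_{k_0}$ when $k_0$ divides $k$.

### B. Channel model

The forward alphabet is $\mathcal X=\mathbb Z_q$ and the return alphabet is $\mathbb Z_{q'}$, with $q,q'\ge2$. The message $\mathbf m$ is an infinite sequence of fair bits. Both terminals know the transmission length $n$ and share a random variable $S$ independent of $\mathbf m$.

At time $i$ the transmitter sends $x_i$, and the receiver observes $y_i=x_i+z_i$. The receiver sends back $f_i$, a function of $(\mathbf y^i,S)$, and the transmitter observes $f_i+w_i$. The input $x_i$ depends on $\mathbf m$, $S$ and the transmitter's earlier observations. The infinite sequences $\mathbf z,\mathbf w$ are fixed and unknown. After time $n$ the receiver outputs a finite bit string.

A *system* specifies such a transmitter and receiver for every $n$.

**Definition 1.** A system *attains* $r$ on $(\mathbf z,\mathbf w)$ if, for every $\epsilon>0$, the probability that its output is a prefix of $\mathbf m$ of length at least $(r-\epsilon)n\log q$ tends to $1$ as $n\to\infty$.

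### C. Target rates

As in [1], a rate is IFB-achievable if for every $\epsilon>0$ there is a $k$ with the following property. For all large $b$, some block code of length $k$ and at least that rate has error probability at most $\epsilon$, averaged over the messages and the first $b$ blocks of the noise. Let $C(\mathbf z)$ be the supremum of these rates divided by $\log q$. Define $C(\mathbf w)$ in the same way with $q'$.

Three known facts are used. By [4, Lemma 1], a variant of [2, Theorem 3],
$$\rho(\mathbf z)=\lim_{k\to\infty}\limsup_{b\to\infty}\big(1-\pi_k(\mathbf z^{kb})\big).\tag{1}$$
By the proof of [1, Theorem 1], a code of length $k$ and rate $r\log q$, with average error probability $\epsilon$ over the blocks of a noise string $\mathbf v$, satisfies
$$\pi_k(\mathbf v)\ge(1-\epsilon)r-h_b(\epsilon).\tag{2}$$
Finally, that theorem states that $C(\mathbf z)\le1-\rho(\mathbf z)$.

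## V. The loss with respect to the compressibility

### A. A lower bound on the loss

**Theorem 1.** Let $0<\beta\le1$ and $\Delta<\beta/e$. For every system there is a pair $(\mathbf z,\mathbf w)$ with $\rho(\mathbf w)\le\beta$ on which it does not attain $1-\rho(\mathbf z)-\Delta$.

For a continuous nondecreasing $R:[0,1]\to\mathbb R$, let $R^{-1}(v)=\min\{p:R(p)\ge v\}$, and define
$$I_\beta(R,a)=\int_{(1-\beta)a}^{R(a)}\frac{dv}{R^{-1}(v)}.\tag{3}$$
The integral is taken to be $0$ if $R(a)\le(1-\beta)a$. Both converses of this paper follow from the next lemma, proven in Appendix A.

**Lemma 1.** Let $0<\beta\le1$, and let $a\in(0,1]$ be rational. Suppose that $R(0)\le(1-\beta)a$ and $I_\beta(R,a)>\beta$. Then there is an $\epsilon>0$ such that for every system there are $p\in(0,a]$ and $(\mathbf z,\mathbf w)$ satisfying:

1. $\rho(\mathbf w)\le\beta$ and $C(\mathbf z)\ge p$;
2. if $a=1$, then $\rho(\mathbf z)\le\beta(1-p)$;
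3. the system does not attain $R(p)-\epsilon$ on $(\mathbf z,\mathbf w)$.

*Proof of Theorem 1.* It suffices to consider $\Delta>0$. Take $a=1$ and $R(p)=1-\beta+\beta p-\Delta$. Then $I_\beta(R,1)=\beta\ln(\beta/\Delta)>\beta$. The pair given by Lemma 1 has $1-\rho(\mathbf z)-\Delta\ge R(p)$. ∎

### B. A universal system that meets the bound

**Theorem 2.** There is a system, depending only on the alphabets, that attains
$$1-\rho(\mathbf z)-\frac{\rho(\mathbf w)}{e}$$
on every pair $(\mathbf z,\mathbf w)$. The same system attains $1-\rho(\mathbf z)$ whenever $C(\mathbf w)>0$.

Thus a very noisy return link is harmless if it has positive IFB capacity, whereas an almost clean one can be costly. The proof first reduces communication to a scheduling problem.

### C. A scheduling game

The game has $M$ slots. Slot $j$ has a quality $c_j\in[0,1]$ and is either *open* or *closed*. Before the slot, a scheduler chooses a density $g_j\ge0$ on $[0,1]$ with $\int g_j\le1$. After the slot, it learns whether the slot was open. If it was, the scheduler also learns $c_1,\dots,c_{j-1}$.

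The *credit* of position $u$ is
$$K(u)=\frac1M\sum_{j=1}^Mc_j\,g_j(u).$$
The scheduler *covers* $r$ if $K\ge1$ almost everywhere on $[0,r]$. A slot is *informed* if it directly follows an open slot, and *blind* otherwise. In an informed slot, only the quality of the preceding slot is missing from the scheduler's record of the past.

To relate the game to the channel, let $\lambda=\lceil\log n\rceil$, let $M\le\lambda$, and let $k$ be the largest factorial not exceeding $\log\log n$ (for $n\ge4$). The slots are consecutive intervals of $\nu=k\lfloor n/(kM)\rfloor$ symbols, starting at time 1. Write $\pi^{(j)}(\mathbf z)$ for the value of $\pi_k$ on slot $j$ of $\mathbf z$. Declare slot $j$ open if $\pi^{(j)}(\mathbf w)\ge1/\lambda$.

**Lemma 2.** For every sequence $\mathbf z$, and likewise for $\mathbf w$, as $n\to\infty$:

(a) $\displaystyle\max_{j\le M}\frac1j\sum_{i\le j}\big(1-\pi^{(i)}(\mathbf z)\big)\le\rho(\mathbf z)+o(1)$;

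(b) $\displaystyle\frac1M\sum_{j\le M}\big(C(\mathbf z)-\pi^{(j)}(\mathbf z)\big)^+\to0$.

By (a), at most $(\rho(\mathbf w)+o(1))j$ of the first $j$ slots are closed.

**Lemma 3.** Given $M=M(n)\le\lambda$ and a scheduler for each $n$, there is a system for which the following holds with probability tending to $1$, uniformly in $(\mathbf z,\mathbf w)$. The game is played with the open slots defined above and with qualities $c_j=\pi^{(j)}(\mathbf z)+O(\lambda^{-3})$. If the scheduler covers $r$, the output is a correct prefix of at least $(r-O(1/\lambda))n\log q$ bits. When slot 1 is open, the scheduler may also use $\mathbf z^\lambda$ and $\mathbf w^\lambda$ from slot 2 on.

The next lemma supplies the moving profile. Let $\xi$ be the sum of $c_j/M$ over the blind slots $j\ge2$, and let $\zeta$ be the sum over the informed slots.

**Lemma 4.** For every $\epsilon\in(0,1)$ there is a constant $\kappa(\epsilon)$ with the following property. For every $M$ and every nonincreasing, 1-Lipschitz $B:[0,1]\to[0,1]$, some scheduler that leaves slot 1 unused always covers
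$$\zeta+\min\{\xi,B(\zeta)\}-\frac{B(\zeta)}e-2\epsilon-\frac{\kappa(\epsilon)}M.\tag{4}$$

These three lemmas are proven in Appendices B, C and D.

### D. Proof of Theorem 2

Take $M=\lambda$. For each $t\ge4$, use the parameters of transmission length $t$ to define two numbers: $\sigma_t$, the average of $\pi^{(j)}(\mathbf z)$ over the slots, and $\beta_t$, the fraction of closed slots. They depend only on $\mathbf z^t$ and $\mathbf w^t$. By Lemma 2(a),
$$\sigma\triangleq\liminf_t\sigma_t\ge1-\rho(\mathbf z),\qquad \beta\triangleq\limsup_t\beta_t\le\rho(\mathbf w).$$
By Lemma 2(b), $\beta=0$ if $C(\mathbf w)>0$.

If slot 1 is open, the scheduler computes, for $4\le s\le\lambda$,
$$\sigma^{[s]}=\min_{s\le t\le\lambda}\sigma_t,\qquad \beta^{[s]}=\max_{s\le t\le\lambda}\beta_t,$$
and sets
$$B(v)=\max_s\ \min\big\{\beta^{[s]},\,(\sigma^{[s]}-v)^+\big\}.\tag{5}$$
If slot 1 is closed, it sets $B\equiv1$. In both cases $B$ is nonincreasing and 1-Lipschitz. Apply Lemma 4 with $\epsilon=\epsilon_n\to0$ slowly enough that $\kappa(\epsilon_n)/\lambda\to0$, and implement the scheduler by Lemma 3. On the event of that lemma,
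$$\xi+\zeta\ge\sigma_n-o(1),\qquad\xi\le\beta_n.$$

*Slot 1 open.* Fix $\eta>0$. Choose $s$ with $\inf_{t\ge s}\sigma_t>\sigma-\eta$ and $\sup_{t\ge s}\beta_t<\beta+\eta$. For all large $n$,
$$|\sigma^{[s]}-\sigma|\le\eta,\quad|\beta^{[s]}-\beta|\le\eta,\quad\xi+\zeta\ge\sigma-\eta,\quad\xi\le\beta+\eta.$$
In particular $\zeta\ge\sigma-\beta-2\eta$.

An index $s'\ge s$ in (5) has $\beta^{[s']}\le\beta+\eta$. An index $s'\le s$ has $\sigma^{[s']}-\zeta\le\sigma+\eta-\zeta\le\beta+3\eta$. Hence
$$B(\zeta)\le\beta+3\eta.$$
The index $s$ itself gives
$$\zeta+B(\zeta)\ge\min\{\zeta+\beta^{[s]},\sigma^{[s]}\}\ge\sigma-3\eta.$$
Therefore (4) is at least $\sigma-\beta/e-5\eta-o(1)$. Since $\eta$ is arbitrary, both claims hold along these values of $n$.

*Slot 1 closed.* Now (4) is at least $\sigma-1/e-o(1)$. By Lemma 2(a) with $j=1$, this case occurs for infinitely many $n$ only if $\rho(\mathbf w)=1$. Then $C(\mathbf w)=0$, and this is the claimed rate. ∎

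## VI. The loss with respect to the IFB capacity

The IFB capacity is a lower target than $1-\rho(\mathbf z)$, so a smaller loss may be expected. For known $\beta$, the whole tradeoff can be determined.

**Definition 2.** A function $R$ is *$\beta$-approachable* if for every $\epsilon>0$ some system attains $R(C(\mathbf z))-\epsilon$ on every pair with $\rho(\mathbf w)\le\beta$. The system may depend on $R$, $\beta$ and $\epsilon$.

**Theorem 3.** Let $0<\beta\le1$, and let $R:[0,1]\to[0,1]$ be continuous and nondecreasing, with $R(0)=0$. Then $R$ is $\beta$-approachable if and only if
$$I_\beta(R,a)\le\beta\qquad\text{for all }a\in(0,1].\tag{6}$$

**Corollary 3.1.** For $\Delta\ge0$, the function $(p-\Delta)^+$ is $\beta$-approachable if and only if
$$\Delta\ge e^{-\beta}-1+\beta.$$
For $\beta<1$, the largest $\alpha$ for which $\alpha p$ is $\beta$-approachable is the root in $(1-\beta,1)$ of $\alpha\ln\frac{\alpha}{1-\beta}=\beta$.

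*Proof.* For the first function, (3) equals $\big(\ln\frac{a}{(1-\beta)a+\Delta}\big)^+$, which is largest at $a=1$. For the second, it equals $\big(\alpha\ln\frac\alpha{1-\beta}\big)^+$ for every $a$. ∎

So no system attains the IFB capacity on all pairs with $\rho(\mathbf w)\le\beta$, however small $\beta>0$ is. The loss is about $\beta^2/2$ for small $\beta$, compared with $\beta/e$ in Section V. The two losses agree at $\beta=1$.

### A. Proof of Theorem 3: reverse part

Suppose (6) fails. By Fatou's lemma $I_\beta(R,a)$ is lower semicontinuous in $a$, so (6) fails at a rational $a$. Lemma 1 then gives an $\epsilon>0$ and, for each system, a pair on which it does not attain $R(p)-\epsilon$. Since $R(p)\le R(C(\mathbf z))$, the function $R$ is not $\beta$-approachable. ∎

### B. Proof of Theorem 3: direct part

Choose a large integer $J$ and then a much larger integer $Q$. Put
$$M=(J+2)Q,\qquad\tau=\frac QM,\qquad\gamma=M^{-1/2},\qquad Q_1=\lfloor(1-\beta)Q\rfloor.$$
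Fix any $p\in[0,C(\mathbf z))$, or $p=0$ if $C(\mathbf z)=0$. The scheduler does not know $p$. Since $M$ is fixed, Lemmas 2 and 3 allow us to assume that all $c_j\ge p$, and that at most $\beta j+2$ of the first $j$ slots are blind.

Cut $[0,1]$ into $J^2$ equal cells. Thread $i$ consists of the cells with index congruent to $i$ modulo $J$, joined in order into an interval of length $1/J$. If an initial length $r/J$ of every thread has credit at least $1$, the scheduler covers $r-1/J$. Each thread is sent in two phases.

*First phase.* This phase uses $Q_1$ informed slots. The thread is cut into pieces of length $\gamma$, and $g_j$ is the uniform probability density on the current piece. The scheduler moves to the next piece once the reported values $c_j/M$ spent on the current one sum to at least $\gamma$.

At most one past slot is unreported, so each piece absorbs less than $\gamma+2/M$. Let $\phi$ be the total length of the pieces left behind. It is known to the scheduler, and
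$$(1-\beta)\tau\ \ge\ \phi\ \ge\ \gamma\Big(\frac{pQ_1/M}{\gamma+2/M}-1\Big)\ \ge\ (1-\beta)p\tau-4\gamma.$$
Let $a$ be the largest number in $(0,1]$ with $(1-\beta)a\tau\le\phi+4\gamma$. Then $a\ge p$.

*Second phase.* This phase uses $Q-Q_1\ge\beta Q$ slots of either kind. In each of them, for $(1-\beta)a<v\le R(a)$, the thread position $\phi+\tau(v-(1-\beta)a)$ is given density
$$\frac{1}{\beta\tau R^{-1}(v)}.$$
The total mass is $I_\beta(R,a)/\beta\le1$. Since $R(a)-(1-\beta)a\le I_\beta(R,a)\le\beta$, both phases stay within an initial length $\tau+\gamma\le1/J$ of the thread.

The position indexed by $v$ earns credit at least $p/R^{-1}(v)$, which is at least $1$ for $v\le R(p)$. The thread therefore has credit at least $1$ up to
$$\phi+\tau\big(R(p)-(1-\beta)a\big)^+\ge\tau R(p)-4\gamma.$$

*Assignment of slots.* An informed slot goes to the earliest unfinished first phase, if there is one. Every other slot goes to the earliest unfinished second phase whose first phase is complete. If there is none, the slot is idle.

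Let us check that all threads finish. If no slot is idle while work remains, as happens when $\beta=1$, then $JQ$ slots suffice. Otherwise let $j$ be the last such slot, and suppose that $i$ threads are finished at that time. The first phase of thread $i+1$ is then incomplete, and every informed slot so far has gone to a first phase. Hence
$$(1-\beta)j-2\le(i+1)Q_1,$$
which gives $j\le(i+2)Q$ when $Q\ge2/(1-\beta)$. At least $(J-i)Q$ slots remain, and these suffice.

The scheduler thus covers $\frac J{J+2}R(p)-4J\gamma-1/J$. By continuity of $R$ and the choice of $J$ and $Q$, Lemma 3 gives a system that attains $R(C(\mathbf z))-\epsilon$. ∎

## VII. Discussion

**The order of quantifiers.** Definition 1 requires the rate at all large $n$. Theorem 3 of [1] is phrased in terms of a sufficiently large $n$, and its proof applies to all large $n$. The converses here exhibit failure at infinitely many lengths, and do not exclude success along a subsequence. As in that theorem, the convergence in Theorem 2 is not claimed to be uniform in the sequences.

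**The role of the IFB capacity.** The gap between the IFB capacity and $1-\rho$ was noted in [1]. On the return link it has an operational meaning: positive IFB capacity suffices for rate adaptation without loss, while no bound $\rho(\mathbf w)\le\beta$ with $\beta>0$ does.

**What remains open.** The systems of Theorem 3 know $\beta$. I do not know whether one system has loss $e^{-\rho(\mathbf w)}-1+\rho(\mathbf w)$ with respect to the IFB capacity for all $\mathbf w$. For that target, Theorem 2 guarantees a loss of at most $\rho(\mathbf w)/e$. No attempt was made to limit the complexity or the amount of common randomness.

## VIII. Conclusion

In the model of Section IV, the universal rate of [1] survives an individual noise sequence on the feedback link with a penalty of $\rho(\mathbf w)/e$, and this coefficient cannot be lowered. With respect to the IFB capacity, and given a bound $\beta$ on the compressibility of the feedback noise, the minimax penalty is $e^{-\beta}-1+\beta$.

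## Appendix

### A. Proof of Lemma 1

*Discretization.* By Fatou's lemma there is a $T$ such that $t_0=aT$ is an integer and
$$\int_{(1-\beta)a}^{R(a)}\frac{dv}{\lceil TR^{-1}(v)\rceil}>\frac\beta T.$$
Let $d_t=(R(t/T)-(1-\beta)a)^+$, so that $d_0=0$. The integral equals
$$\sum_{t=1}^{t_0}\frac{d_t-d_{t-1}}t=\sum_{t=1}^{t_0}\omega_td_t,$$
where $\omega_t=\frac1t-\frac1{t+1}$ for $t<t_0$ and $\omega_{t_0}=\frac1{t_0}$. These weights are positive and sum to $1$. Choose $\epsilon>0$ with
$$\sum_t\omega_td_t>\beta/T+3\epsilon.\tag{7}$$
Put $\eta=\epsilon/(2TR(a))$. Put $\ell_0=0$, and $\ell_t=\lfloor(R(t/T)-2\epsilon)^+n\log q\rfloor$ for $t\ge1$.

*One epoch.* Suppose both noise sequences have been fixed up to time $n'$. Let $n$ be a large multiple of $T$, and let $n_1$ be the least multiple of $T$ that is at least $\max\{n',(1-\beta)n\}$. For each set $A$ of residues modulo $T$ with $1\le|A|\le t_0$, define a test channel as follows.

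- On $(n',n_1]$, $w_i=0$, and $z_i=0$ on a fixed set of $t_0$ residues.
- On the blackout $(n_1,n]$, $z_i=0$ on the residues in $A$.
- All other symbols of the two sequences in $(n',n]$ are independent and uniform.

*Claim.* For all large $n$ there is an $A$ such that, with probability greater than $\eta$, the output does not begin with $\mathbf m^{\ell_{|A|}}$.

Suppose not. Let $V=(S,\mathbf Y^{n_1})$, and let $X_A$ denote the inputs at the blackout times with residues in $A$. During the blackout the transmitter observes uniform symbols, independent of the message, of $S$ and of the forward noise. The joint law of $\mathbf m$, $V$ and all the inputs is therefore the same on every test channel. On channel $A$ the receiver observes $(V,X_A)$ and independent uniform symbols. Fano's inequality gives
$$H(\mathbf m^{\ell_{|A|}}\mid X_A,V)\le1+\eta\ell_{t_0}.\tag{8}$$

A jammed output is independent of the message, $S$ and the past, so $I(\mathbf m;V)\le(n'+an_1)\log q$. Hence
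$$H_t\triangleq H(\mathbf m^{\ell_t}\mid V)\ge(d_t-2\epsilon-o(1))\,n\log q.\tag{9}$$

The next step is the argument of [8], [9], conditioned on $V$. Let $\Gamma_t(i)$ be the average of $\frac1tH(X_A\mid\mathbf m^{\ell_i},V)$ over all $A$ of size $t$. Han's inequality [10] states that this average is nonincreasing in $t$, so $\Gamma_t(t)\ge\Gamma_{t+1}(t)$. The difference $\Gamma_t(t-1)-\Gamma_t(t)$ is the average of $\frac1tI(X_A;\mathbf m^{\ell_t}\mid\mathbf m^{\ell_{t-1}},V)$. By (8),
$$\Gamma_t(t-1)-\Gamma_t(t)\ge\frac{H_t-H_{t-1}-1-\eta\ell_{t_0}}t.$$
Summing over $t\le t_0$ gives
$$\frac{\beta n}T\log q\ \ge\ \Gamma_1(0)\ \ge\ \sum_t\omega_tH_t-T(1+\eta\ell_{t_0}).$$
By (9), this implies $\beta/T\ge\sum_t\omega_td_t-\frac52\epsilon-o(1)$, contradicting (7). The claim follows.

*The individual sequences.* Choose $n\ge(n')^2$ and $A$ as in the claim. Fix a realization of the noise on $(n',n]$ for which the failure probability exceeds $\eta$, and repeat indefinitely. Let $t^*$ be the smallest value of $|A|$ that is chosen infinitely often, and let $p=t^*/T$. The epochs with $|A|=t^*$ show that $R(p)-\epsilon$ is not attained.

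Fix a multiple $k$ of $T$. Among the first $b$ blocks of length $k$, the fraction that meet a blackout is at most $\beta+o(1)$ as $b\to\infty$. Indeed, for $\beta<1$, the blackout fraction of time is at most $\beta+n'/n_1$ during a blackout, and it decreases between blackouts. All other blocks of $\mathbf w$ are zero, so
$$\hat H_k(\mathbf w^{kb})\le1+(\beta+o(1))k\log q'.$$
By (1), $\rho(\mathbf w)\le\beta$.

Let $\mathcal N$ be the set of $k$-words that vanish on some $t^*$ residue classes. Then $|\mathcal N|\le2^Tq^{(1-p)k}$, and all but a vanishing fraction of the blocks of $\mathbf z$ lie in $\mathcal N$. For $0<r<p$, draw $\lceil q^{rk}\rceil$ independent uniform codewords, and decode to a codeword whose implied noise lies in $\mathcal N$. The expected average error over $b$ blocks is at most $2^Tq^{-(p-r)k}+o(1)$. For each $b$, some code does at least as well. Since $k$ may be arbitrarily large, $C(\mathbf z)\ge p$.

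Finally, if $a=1$, the blocks of $\mathbf z$ outside the blackouts are zero. Hence $\hat H_k(\mathbf z^{kb})\le\log3+\beta\log|\mathcal N|+o(1)$, and (1) gives $\rho(\mathbf z)\le\beta(1-p)$. ∎

### B. Proof of Lemma 2

Every fixed $k_0$ divides $k$ for large $n$, and then $\pi_k\ge\pi_{k_0}$ on each slot.

For (a), concavity of entropy gives
$$\frac1j\sum_{i\le j}\big(1-\pi^{(i)}(\mathbf z)\big)\le1-\pi_{k_0}(\mathbf z^{j\nu}).$$
Since $j\nu\ge\nu\to\infty$, the claim follows from (1) by taking $k_0$ large.

For (b), assume $C(\mathbf z)>0$, and fix $0<r<C(\mathbf z)$ and $0<\epsilon<1/2$. For some $k_0$ and all large $n$, a code of length $k_0$ and rate $r\log q$ has average error at most $\epsilon$ over $\mathbf z^{M\nu}$. Let $\epsilon_j$ be its average error in slot $j$. By (2), $(r-\pi^{(j)}(\mathbf z))^+\le\epsilon_j+h_b(\epsilon_j)$. By concavity, the average over $j$ is at most $\epsilon+h_b(\epsilon)$. Let $\epsilon\to0$ and $r\to C(\mathbf z)$. ∎

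### C. Proof of Lemma 3

The construction combines random training positions, as in [5], with decoding by the compressibility of the implied noise, as in [1]. All random choices are part of $S$. All codeword symbols are independent and uniform, except that those at times $1,\dots,\lambda$ are zero in both directions. Thus the receiver sees $\mathbf z^\lambda$ and the transmitter sees $\mathbf w^\lambda$. Note that $q^k$ and $(q')^k$ are polylogarithmic in $n$.

*Lanes.* Assign each $k$-block of a slot independently and uniformly to one of $\lambda^3+1$ lanes. By Hoeffding's inequality and a union bound, with probability tending to $1$, the count of every noise word in every lane is within $n^{2/3}$ of its mean. Each lane of slot $j$ then has length
$$\frac{(1+O(n^{-1/4}))\,n}{M(\lambda^3+1)},$$
and its forward noise has porosity $\pi^{(j)}(\mathbf z)+O(n^{-1/5})$. One lane of each slot carries zeros. The receiver defines $c_j$ as the porosity of the output in that lane, rounded down to a multiple of $\lambda^{-3}$.

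*Reports.* In slot 1 the receiver reports $\mathbf z^\lambda$. In slot $j\ge2$ it reports $c_1,\dots,c_{j-1}$. Each possible report has a random codeword that fills the slot. The transmitter accepts a report if the implied return noise has porosity at least $1/\lambda$. The true report is accepted exactly when the slot is open.

A type class of strings of length $l$ and porosity $\pi$ contains at most a fraction $(q')^{-l\pi}$ of all strings of that length. There are $2^{\operatorname{polylog}n}$ types and reports, and the initial zeros cost a factor of at most $(q')^\lambda$. The probability that a false report is ever accepted is therefore at most $2^{\operatorname{polylog}n}(q')^{-\nu/\lambda}\to0$.

*Data.* Cut the beginning of the message into $\lambda$ packets of $\lfloor(\lambda^{-1}-2\lambda^{-2})n\log q\rfloor$ bits. Packet $i$ corresponds to the interval $U_i=[(i-1)/\lambda,i/\lambda]$. There is an independent codeword for every lane, packet and packet value. In slot $j$, packet $i$ is sent in $\lfloor\lambda^3\int_{U_i}g_j\rfloor$ of the data lanes.

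The receiver does not know the schedule. Given a set of lanes and a candidate value of packet $i$, it multiplies the length of each lane by the porosity of the implied noise, and sums over the set. It accepts the value if this score is at least $(\lambda^{-1}-\lambda^{-2})n$ for some set of lanes. It outputs the longest initial run of packets that have exactly one accepted value.

The codewords of a wrong value are independent of the channel output. By the same count of types, with a union bound over at most $2^{M\lambda^3}$ sets of lanes, a wrong value is accepted with probability at most $2^{\operatorname{polylog}n}q^{-(\lambda^{-1}-\lambda^{-2})n}$. The sum over all packets and wrong values is at most $2^{\operatorname{polylog}n}q^{-n/\lambda^2}\to0$.

For the true value and the lanes actually used, the score divided by $n$ is at least
$$\frac1M\sum_jc_j\int_{U_i}g_j-O(\lambda^{-3})=\int_{U_i}K-O(\lambda^{-3}).$$
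For large $n$ this exceeds the threshold whenever $K\ge1$ on $U_i$. If the scheduler covers $r$, the first $\lfloor r\lambda\rfloor$ packets are therefore decoded. ∎

### D. Proof of Lemma 4

*The profile.* In this paragraph and the next, $\xi\ge0$ and $\zeta$ are free variables. Extend $B$ by constants outside $[0,1]$, and let $D=B+\epsilon$. Define
$$g^0(u;\zeta)=\frac1{u-\zeta+D(\zeta)/e}\qquad\text{for }\zeta\le u\le\zeta+(1-1/e)D(\zeta),$$
and $g^0=0$ elsewhere. This is a probability density in $u$, bounded by $e/\epsilon$. Define
$$\Psi^0(u;\xi,\zeta)=\begin{cases}1,&u<\zeta,\\ \min\{1,\xi g^0(u;\zeta)\},&u\ge\zeta.\end{cases}$$
It has four properties, for $t\ge0$.

1. $\Psi^0=1$ for $u<\zeta+\min\{\xi,D(\zeta)\}-D(\zeta)/e$.
2. $0\le\Psi^0(u;\xi+t,\zeta)-\Psi^0(u;\xi,\zeta)\le t\,g^0(u;\zeta)$.
3. $\Psi^0$ is nondecreasing in $\zeta$.
4. $\int[\Psi^0(u;\xi,\zeta+t)-\Psi^0(u;\xi,\zeta)]\,du\le t$.

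The first two are immediate. For the third, the denominator of $g^0$ decreases with $\zeta$ because $D$ is nonincreasing, and the right end of its support increases because $D$ is 1-Lipschitz. For the fourth,
$$\int_\zeta^\infty\Psi^0\,du=\int_{1/e}^1\min\{D(\zeta),\xi/v\}\,dv,$$
which is nonincreasing in $\zeta$.

*Smoothing.* Let $\chi$ be a smooth probability density supported in $[0,\epsilon]$. Put
$$\Psi(u;\xi,\zeta)=\int\Psi^0(u;\xi,\zeta-t)\chi(t)\,dt,\qquad g(u;\zeta)=\int g^0(u;\zeta-t)\chi(t)\,dt,$$
and let $h=\partial\Psi/\partial\zeta$. Then $g$ is a probability density, and property 2 holds for $\Psi$ and $g$. Properties 3 and 4 give $h\ge0$ and $\int h\,du\le1$.

Both $g^0$ and $\Psi^0$ are bounded, and $\Psi^0$ is $(e/\epsilon)$-Lipschitz in $\xi$. Hence $g$ and $h$ are Lipschitz in $(\xi,\zeta)$, uniformly in $u$, with a constant depending only on $\epsilon$. Also $\Psi(u;0,0)=0$ for $u\ge0$.

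*The scheduler.* Let $\xi_j,\zeta_j$ be the two totals after slot $j$, with $\xi_1=\zeta_1=0$. Before slot $j\ge2$, let $\hat\xi,\hat\zeta$ be the totals over the reported slots. For $u\in[0,1]$, set
$$g_j(u)=\begin{cases}g(u;\hat\zeta),&\text{if slot }j\text{ is blind},\\ h(u;\hat\xi,\hat\zeta),&\text{if slot }j\text{ is informed}.\end{cases}$$
If $i\le j$ is the latest informed slot, then $c_1,\dots,c_{i-2}$ are known. Thus $|\hat\zeta-\zeta_{j-1}|\le2/M$ in every slot, and $|\hat\xi-\xi_{j-1}|\le1/M$ in informed slots.

A blind slot increases only the first total, by $c_j/M$. An informed slot increases only the second. Property 2, the definition of $h$ and the Lipschitz bounds give, in both cases,
$$\Psi(u;\xi_j,\zeta_j)-\Psi(u;\xi_{j-1},\zeta_{j-1})\le\frac{c_j}Mg_j(u)+\frac{\kappa(\epsilon)}{M^2}.$$
Summing over $j$ and using property 3, with $\xi,\zeta$ now the final totals,
$$K(u)\ge\Psi^0(u;\xi,\zeta-\epsilon)-\frac{\kappa(\epsilon)}M.$$
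Since $B(\zeta)\le D(\zeta-\epsilon)\le B(\zeta)+2\epsilon$, property 1 shows that $K(u)\ge\theta\triangleq1-\kappa(\epsilon)/M$ for
$$0\le u<\zeta+\min\{\xi,B(\zeta)\}-B(\zeta)/e-2\epsilon.$$
The right-hand side is less than $1$, so the lemma is trivial if $\theta\le0$. Otherwise, replace each $g_j(u)$ by $\theta^{-1}g_j(u/\theta)$. This preserves its mass, raises the credit to at least $1$, and shortens the interval by at most $\kappa(\epsilon)/M$. ∎
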